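\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Penalties for which forward-backward splitting converges strongly]{On the penalties for which forward-backward splitting converges strongly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the convex penalties on a separable Hilbert space for which forward-backward splitting converges in norm on every solvable problem whose fidelity term is convex with Lipschitz gradient. They are exactly the penalties that have the Kadec--Klee property wherever they are subdifferentiable. Sufficiency is essentially known; we prove necessity. If the property fails, strong convergence already fails for a least-squares term plus a smooth convex function of \emph{two} linear measurements, and in general two cannot be replaced by one. For pure least squares, the property remains necessary at every point where the penalty has an infinite-dimensional corner. As a consequence, for connected penalties with a coarea formula and a Rellich compactness property, strong convergence on all solvable least-squares problems is equivalent to the planar isoperimetric inequality.
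\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Regularized reconstruction in a Hilbert space $\cH$ usually leads to a problem
\begin{equation}\label{eq:problem}
\min_{x\in\cH}\ \phi(x):=\phi_1(x)+\phi_2(x),
\end{equation}
where $\phi_1$ is a convex penalty and $\phi_2$ is a smooth convex fidelity term, most often $\frac12\|Ax-u\|^2$. Forward-backward splitting alternates a gradient step for $\phi_2$ with a proximal step for $\phi_1$. Its iterates converge weakly to a minimizer whenever one exists. In infinite dimensions this allows the error to keep its size forever while it moves to ever finer scales, so one wants convergence in norm.

For ill-posed problems $\phi_2$ is not strongly convex, and norm convergence has been established one family of penalties at a time. Daubechies, Defrise and De Mol \cite{DDD} did this for the $\ell_1$ norm, Fornasier and Rauhut \cite{FR} for finitely many jointly sparse sequences, and Dexter, Tran and Webster \cite{DTW} for infinitely many jointly sparse vectors. The proof in \cite{DTW} shows that the directions of the nonzero rows converge, and then lets the geometry of the penalty turn weak into strong convergence. This raises the question whether such a geometric property is only a convenient tool, or whether it is what strong convergence requires.

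This paper answers that question. Say that $\phi_1$ has the \emph{Kadec--Klee property at} $x^*$ if
\begin{equation}\label{eq:KK}
x_m\rightharpoonup x^*\ \text{ and }\ \phi_1(x_m)\to\phi_1(x^*)\quad\Longrightarrow\quad x_m\to x^*.
\end{equation}
Our main contribution, Theorem \ref{thm:main}, applies to every proper, lower semicontinuous convex $\phi_1$ on a separable Hilbert space. \emph{The algorithm converges strongly for all convex $\phi_2$ with Lipschitz gradient for which \eqref{eq:problem} is solvable if and only if \eqref{eq:KK} holds at every point of $\dom\partial\phi_1$.} Moreover, when \eqref{eq:KK} fails at such a point, a counterexample can be found of the form
\begin{equation}\label{eq:ranktwo}
\phi_2(x)=\tfrac12\|Ax-u\|^2+g\big(\ip{b_1}{x},\ip{b_2}{x}\big),
\end{equation}
with $A$ compact and injective and $g\in C^\infty(\R^2)$ convex. For $\phi_1=0$, a function of one measurement never gives a counterexample. The same construction shows that a smooth penalty on just two coordinates can destroy the strong convergence of the Landweber iteration.

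For pure least squares, \eqref{eq:KK} is not always necessary, as $\phi_1=0$ shows. We prove that it is necessary at every point where $\phi_1$ has an infinite-dimensional corner (Definition \ref{def:corner} and Theorem \ref{thm:corner}). This yields a criterion for homogeneous equations on cones that are infinite-dimensional modulo their lineality space (Corollary \ref{cor:cones}). It also yields a criterion for connected penalties with a coarea formula and a Rellich property: strong convergence holds on all solvable least-squares problems exactly when the associated perimeter satisfies the isoperimetric inequality of the plane (Theorem \ref{thm:coarea}).

\subsection{A motivating example: Joint sparsity with infinitely many channels}\label{sec:example}

Let $J$ be a nonempty finite or countable set and $\cH=\ell_2(J\times\mathbb N)$. View $x\in\cH$ as a matrix with rows $x_j$ and one column for each channel. Common sparsity patterns are promoted by the mixed norms
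\[
\|x\|_{p,1}=\sum_{j\in J}\|x_j\|_p,\qquad 1\le p\le\infty .
\]
The case $p=2$ with finite $J$ is treated in \cite{DTW}, where it arises from parameterized PDEs. The case $p=\infty$ was studied by Tropp \cite{Tropp}. With finitely many channels, every $p$ gives strong convergence for least squares \cite{FR}.

With infinitely many channels, the choice of $p$ matters (Corollary \ref{cor:mixed}). For $p\le2$ the iterates converge strongly for every admissible fidelity term. For $p>2$ they can fail to do so for a term of the form \eqref{eq:ranktwo}. For $p=\infty$ and as few as two rows, they can fail to do so for a least-squares term with a compact injective operator, which is allowed to couple the channels.

\subsection{Related works}

Sufficient conditions for strong convergence go back to Bruck \cite{Bruck}, who treated gradient flows of even functions. For forward-backward splitting, Combettes and Wajs \cite[Theorem 3.4]{CW} gave a general condition, later developed under the name demiregularity \cite{ABC}. The sufficiency half of Theorem \ref{thm:main} is a form of that argument, and we claim no novelty for it. For Kadec--Klee functions in optimization see \cite{BL}. Separable penalties are studied in \cite{CP,GRV}. Daubechies, Teschke and Vese \cite{DTV} considered general homogeneous penalties, including the total variation, and obtained norm convergence for special families.

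On the negative side, there are counterexamples for gradient flows \cite{Baillon}, the proximal point method \cite{Guler,BMR}, alternating projections \cite{Hundal,MR} and FISTA \cite{BT}. In these examples an infinite-dimensional convex function or cone is designed for the purpose. Here the penalty is prescribed, and the term that we design is quadratic outside of two variables, or quadratic altogether. To our knowledge, neither the necessity of \eqref{eq:KK} nor a counterexample whose nonlinearity has finite rank was previously available. We borrow from Hundal \cite{Hundal} the path of consecutive quarter circles along which the iterates escape.

Penalties with a coarea formula are discussed in \cite{Visintin,CGL,Bach}. The description of their subgradients by level sets is standard. Its use together with isoperimetry to bound total variation minimizers appears in \cite{CDPP,BIM}.

\subsection{Organization}
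Section \ref{sec:setting} describes the algorithm and recalls the facts that we need. The main results are stated and proved in Section \ref{sec:results}. Section \ref{sec:conclusion} contains concluding remarks.

\section{Forward-backward splitting with a general penalty}\label{sec:setting}

Throughout, $\cH$ is a real separable Hilbert space, and $\phi_1:\cH\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We write $P_V$ for the orthogonal projection onto a closed subspace $V$, and $(\be_i)_{i\ge1}$ for the standard basis of $\ell_2$. The algorithm is
\begin{equation}\label{eq:FB}
x^{k+1}=S_\tau(x^k):=J_\tau\big(x^k-\tau\nabla\phi_2(x^k)\big),\qquad J_\tau:=(I+\tau\partial\phi_1)^{-1}.
\end{equation}

\begin{assumption}\label{ass:basic}
The function $\phi_2:\cH\to\R$ is convex with an $L$-Lipschitz gradient, $0<\tau<2/L$, and the set $X^*$ of minimizers of \eqref{eq:problem} is nonempty.
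\end{assumption}

The following facts are known; see \cite[Theorem 3.4]{CW}, \cite{BC} and \cite[Lemma 2.3 and Theorem 3.1]{BeckT}.

\begin{lemma}\label{lem:known}
Under Assumption \ref{ass:basic}, $S_\tau$ is nonexpansive and $X^*$ is its set of fixed points. The iterates converge weakly to some $x^*\in X^*$, the values $\phi(x^k)$ are nonincreasing, $x^{k+1}-x^k\to0$, and $\nabla\phi_2(x^k)\to\nabla\phi_2(x^*)$. If $\tau L\le1$, then for all $y\in\cH$ and $z\in X^*$,
\begin{align}
\|x^{k+1}-y\|^2&\le\|x^k-y\|^2+2\tau\big(\phi(y)-\phi(x^{k+1})\big),\label{eq:three}\\
\phi(x^k)-\phi(z)&\le\|x^0-z\|^2/(2\tau k),\qquad k\ge1.\label{eq:rate}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:suff}
Under Assumption \ref{ass:basic}, the weak limit $x^*$ of the iterates lies in $\dom\partial\phi_1$. If \eqref{eq:KK} holds at $x^*$, then $x^k\to x^*$.
\end{lemma}

\begin{proof}
Optimality gives $-\nabla\phi_2(x^*)\in\partial\phi_1(x^*)$. The vectors
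\[
v^k=(x^{k-1}-x^k)/\tau-\nabla\phi_2(x^{k-1})\in\partial\phi_1(x^k)
\]
converge strongly by Lemma \ref{lem:known}. Hence
$\phi_1(x^k)\le\phi_1(x^*)+\ip{v^k}{x^k-x^*}\to\phi_1(x^*)$. By weak lower semicontinuity, $\phi_1(x^k)\to\phi_1(x^*)$, and \eqref{eq:KK} applies.
\end{proof}

\section{Convergence results}\label{sec:results}

We now prove the converse of Lemma \ref{lem:suff}. Suppose that \eqref{eq:KK} fails at $x^*$, and let $v\in\partial\phi_1(x^*)$. Put
\[
\Phi(z)=\phi_1(x^*+z)-\phi_1(x^*)-\ip{v}{z}\ge0 .
\]
Since $\Phi$ is convex and $\Phi(0)=0$, there are $\rho>0$ and unit vectors $a_m\rightharpoonup0$ with $\Phi(\rho a_m)\to0$. Replacing $\phi_i$ by $\tau\lambda^2\phi_i(\cdot/\lambda)$, $i=1,2$, and the step size by $1$ multiplies the iterates by $\lambda$. In constructing counterexamples we may therefore assume that
\begin{equation}\label{eq:normal}
\tau=1,\qquad \|a_m\|=1,\qquad a_m\rightharpoonup0,\qquad \Phi(4a_m)\to0 .
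\end{equation}
The construction has three steps:
\begin{enumerate}
\item Show that a suitable sequence of constraints, called a guide, can be turned into a fidelity term that drives the iterates along a prescribed path (Theorem \ref{thm:follow}).
\item Build a guide from nested half-planes in two variables (Theorem \ref{thm:main}).
\item Build a guide from linear equations alone, letting a corner of the penalty supply the inequalities (Theorem \ref{thm:corner}).
\end{enumerate}
The order of the choices matters. The time scales are fixed first, and the directions $a_m$ are selected afterwards. This is why no rate is needed in \eqref{eq:normal}.

\subsection{Iterates that follow a prescribed path}

Let $N_i=2^{i+10}$. Enumerate the pairs $(i,l)$ with $i\ge1$ and $0\le l<N_i$ lexicographically by $n=0,1,2,\dots$. Write $i=i(n)$, $\alpha_n=\pi/(2N_i)$ and $\theta_n=l\alpha_n\in[0,\pi/2)$, and define
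\[
w_n=\cos\theta_n\,\be_i+\sin\theta_n\,\be_{i+1},\qquad
w_n'=-\sin\theta_n\,\be_i+\cos\theta_n\,\be_{i+1}.
\]
The path $(w_n)$ starts at $\be_1$, visits every $\be_i$, and satisfies
\begin{equation}\label{eq:path}
w_{n+1}=\cos\alpha_n\,w_n+\sin\alpha_n\,w_n',\qquad \sum_n\alpha_n^2<\frac1{400}.
\end{equation}
Let $V\subset v^\perp$ be a closed subspace with $\|P_Va_m\|\to0$, and put $Z=\{z\in V:\Phi(z)=0\}$. The choice $V=\{0\}$ is always allowed.

\begin{definition}\label{def:guide}
A \emph{guide} consists of vectors $y_n\in V$, with $4y_n\in Z$ and $\|y_n\|\le\alpha_n^2/2$, and convex functions $f_n:V\times\ell_2\to[0,\infty)$, with Lipschitz gradients and $f_n(0,0)=0$, such that:
\begin{enumerate}
\item[(G1)] $f_j(y_n,w_n)=0$ for all $j\le n$;
\item[(G2)] if $y\in Z$, $\|\xi\|\le1$ and $f_n(y,\xi)=0$, then $\ip{w_n'}{\xi}\ge-\alpha_n$.
\end{enumerate}
\end{definition}

Choose an orthonormal basis of $V^\perp$ whose first vector is parallel to $v$ if $v\neq0$. Let $A_0$ vanish on $V$ and be diagonal in this basis, with entries $2^{-j}$, $j\ge1$. Then $A_0$ is compact and self-adjoint, $\ker A_0=V$, and $v=A_0u_0$ for some $u_0$. We take $u_0=0$ if $v=0$.

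\begin{theorem}\label{thm:follow}
Assume \eqref{eq:normal}, and let a guide be given. There are a linear isometry $Q:\ell_2\to V^\perp$ and numbers $\varepsilon_n>0$, below any prescribed positive sequence, with the following property. The function
\begin{equation}\label{eq:phi2}
\begin{aligned}
\phi_2(x)&=\tfrac12\|A_0(x-x^*)-u_0\|^2+f(x-x^*),\\
f(z)&=\sum_n\varepsilon_nf_n(P_Vz,Q^*z),
\end{aligned}
\end{equation}
has a $1$-Lipschitz gradient, $x^*\in X^*$, and the iterates started at $x^*+Q\be_1$ come within distance $1/4$ of $x^*+Q\be_i$ for every $i$. This last conclusion holds for every splitting of the same objective that satisfies Assumption \ref{ass:basic} with $\tau=L=1$.
\end{theorem}

\begin{proof}
Put $\Psi(z)=\Phi(z)+\frac12\|A_0z\|^2$. This function is convex, weakly lower semicontinuous and vanishes exactly on $Z$. Since $A_0$ is compact, $\Psi(4a_m)\to0$. For $\phi_2$ as in \eqref{eq:phi2},
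\[
F(z):=\phi(x^*+z)-\phi(x^*)=\Psi(z)+f(z)\ge0 .
\]

\emph{Time scales.} We choose $\varepsilon_0,k_0,\varepsilon_1,k_1,\dots$ in this order, with $k_{-1}=0$. Take $\varepsilon_n$ below the prescribed bound and so small that $\varepsilon_n\nabla f_n$ is $2^{-n-2}$-Lipschitz and
\[
\varepsilon_nf_n(y_m,w_m)\le2^{-n-2}\alpha_m^2/k_m\qquad\text{for all }m<n .
\]
Then take an integer $k_n>k_{n-1}$ such that, for all $z\in\cH$ and $\xi\in\ell_2$ of norm at most one,
\begin{equation}\label{eq:level}
\Psi(z)+\varepsilon_nf_n(P_Vz,\xi)\le1/k_n\quad\Longrightarrow\quad\ip{w_n'}{\xi}\ge-2\alpha_n .
\end{equation}
If no such integer existed, a weak cluster point of violating pairs would contradict (G2).

The sum $\tilde f=\sum_n\varepsilon_nf_n$ has a $\frac12$-Lipschitz gradient on $V\times\ell_2$. By (G1),
\begin{equation}\label{eq:small}
\tilde f(y_n,w_n)\le\alpha_n^2/(4k_n).
\end{equation}
For any isometry $Q$ into $V^\perp$, the map $z\mapsto(P_Vz,Q^*z)$ has norm at most one. Hence $\nabla\phi_2$ will be $1$-Lipschitz.

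\emph{Directions.} Let $\zeta_i>0$ be arbitrary. Since $a_m\rightharpoonup0$ and $P_Va_m\to0$, the Gram--Schmidt process gives a subsequence, again denoted by $(a_i)$, and orthonormal vectors $q_i\in V^\perp$ with
\[
\|a_i-q_i\|\le\zeta_i,\qquad \Psi(4a_i)\le\zeta_i .
\]
Let $Q\be_i=q_i$. For $i=i(n)$ put
\[
z_n=y_n+\cos\theta_n\,a_i+\sin\theta_n\,a_{i+1}.
\]
This is a convex combination of $0$, $4y_n$, $4a_i$ and $4a_{i+1}$, so $\Psi(z_n)\le\zeta_i+\zeta_{i+1}$. Also, $(P_Vz_n,Q^*z_n)$ is within $\zeta_i+\zeta_{i+1}$ of $(y_n,w_n)$. Each $\zeta_i$ enters for only finitely many $n$, and $\tilde f$ is continuous and independent of $Q$. By \eqref{eq:small}, we can therefore choose the $\zeta_i$ so small that
\begin{equation}\label{eq:test}
F(z_n)\le\alpha_n^2/k_n,\qquad \|z_n-Qw_n\|\le\alpha_n^2\qquad\text{for all }n .
\end{equation}

\emph{The iterates.} Let $e^k=x^k-x^*$ and $e^0=q_1=Qw_0$. By Lemma \ref{lem:known}, $\|e^k\|\le1$ and $F(e^k)\le1/k$. For $\|e\|\le1$, the numbers $\|e-z_n\|^2$ and $\|e-Qw_n\|^2$ differ by at most $5\alpha_n^2$. Applying \eqref{eq:three} with $y=x^*+z_n$ for $k_{n-1}\le k<k_n$, and using \eqref{eq:test}, we obtain
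\[
\|e^{k_n}-Qw_n\|^2\le\|e^{k_{n-1}}-Qw_n\|^2+12\alpha_n^2 .
\]
Next, \eqref{eq:level} applies to $z=e^{k_n}$ and $\xi=Q^*e^{k_n}$. With \eqref{eq:path} it gives
\begin{align*}
\|e^{k_n}-Qw_{n+1}\|^2-\|e^{k_n}-Qw_n\|^2
&=2(1-\cos\alpha_n)\ip{w_n}{\xi}-2\sin\alpha_n\ip{w_n'}{\xi}\\
&\le5\alpha_n^2 .
\end{align*}
Summing these inequalities, we get $\|e^{k_n}-Qw_n\|^2\le17/400<1/16$ for every $n$. The splitting entered only through Lemma \ref{lem:known}.
\end{proof}

If $x^*$ is the only minimizer, the conclusion is stable under changes of the initial guess. Indeed, $S_\tau$ is nonexpansive, so for every $x^0$ within $1/4$ of $x^*+q_1$ we have $\|x^{k_n}-x^*\|\ge1/2$ for all $n$.

Both guides below use a positive decreasing sequence $\beta=(\beta_j)$ with
\begin{equation}\label{eq:beta}
\sum_{j\ge i+2}j\beta_j\le\beta_{i+1}\alpha_n/2\qquad\text{whenever }i=i(n).
\end{equation}
Any sufficiently fast decreasing sequence will do.

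\subsection{Strong convergence and the Kadec--Klee property}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For a proper, convex, lower semicontinuous $\phi_1$ on $\cH$, the following are equivalent:
\begin{enumerate}
\item[(i)] the iterates \eqref{eq:FB} converge strongly for every $x^0$ and all $\phi_2$ and $\tau$ satisfying Assumption \ref{ass:basic};
\item[(ii)] $\phi_1$ has the Kadec--Klee property at every point of $\dom\partial\phi_1$.
\end{enumerate}
More precisely, let \eqref{eq:KK} fail at $x^*\in\dom\partial\phi_1$, and let $\tau>0$. Then there is a function $\phi_2$ of the form \eqref{eq:ranktwo}, with $A$ compact and injective, $g\in C^\infty(\R^2)$ convex, and $\tau L\le1$, such that $X^*=\{x^*\}$ and strong convergence fails for all $x^0$ in some open ball.
\end{theorem}

\begin{proof}
Lemma \ref{lem:suff} shows that (ii) implies (i), so it remains to prove the last assertion. We assume \eqref{eq:normal} and construct a guide with $V=\{0\}$ and $y_n=0$. Define
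\[
t_1(\xi)=\sum_j\beta_j\xi_j,\qquad t_2(\xi)=\sum_jj\beta_j\xi_j,
\]
and, for $i=i(n)$,
\[
\kappa_n=\frac{t_2(w_n)}{t_1(w_n)}=i+\frac{\beta_{i+1}\sin\theta_n}{\beta_i\cos\theta_n+\beta_{i+1}\sin\theta_n}\in[i,i+1).
\]
The sequence $(\kappa_n)$ is increasing. Let $\vartheta$ vanish on $(-\infty,0]$ and satisfy $\vartheta'(0)=0$ and $\vartheta''(s)=\exp(-1/s)$ for $s>0$. Then $\vartheta$ is smooth, convex and positive on $(0,\infty)$, and its derivatives of order at least two are bounded. Put
\[
f_n(\xi)=\sum_{j<i(n)}\xi_j^2+\vartheta\big(\kappa_nt_1(\xi)-t_2(\xi)\big).
\]
Condition (G1) holds because $t_1(w_n)>0$ and $\kappa_j\le\kappa_n$ for $j\le n$.

To check (G2), let $\|\xi\|\le1$ and $f_n(\xi)=0$. Then $\xi_j=0$ for $j<i$, and
\[
0\le t_2(\xi)-\kappa_nt_1(\xi)
=\frac{\beta_i\beta_{i+1}}{\beta_i\cos\theta_n+\beta_{i+1}\sin\theta_n}\ip{w_n'}{\xi}+\sum_{j\ge i+2}(j-\kappa_n)\beta_j\xi_j .
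\]
The fraction is at least $\beta_{i+1}/2$. By \eqref{eq:beta}, the last sum is at most $\beta_{i+1}\alpha_n/2$. Hence $\ip{w_n'}{\xi}\ge-\alpha_n$.

Apply Theorem \ref{thm:follow} with $\varepsilon_n\le2^{-n}(1+\kappa_n)^{-n}$. Then the function
\[
(t_1,t_2)\mapsto\sum_n\varepsilon_n\vartheta(\kappa_nt_1-t_2)
\]
is convex and of class $C^\infty$, and a translate of it serves as $g$. The remaining part of $f$ is a norm limit of nonnegative quadratic forms of finite rank. It therefore equals $\frac12\|Cz\|^2$ for a compact operator $C$. So \eqref{eq:phi2} has the form \eqref{eq:ranktwo}, with $A=(A_0,C)$ and $u=Ax^*+(u_0,0)$. As $A_0$ is injective, $x^*$ is the only minimizer.
\end{proof}

If $\dim\cH=\infty$, the penalty $\phi_1=0$ fails \eqref{eq:KK} everywhere. Apply the construction with $x^*=v=0$, and then move $g$ from the fidelity term to the penalty, as Theorem \ref{thm:follow} permits. Choosing a basis whose first two vectors span $b_1$ and $b_2$, we obtain the following.

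\begin{corollary}\label{cor:two}
There are a convex $g\in C^\infty(\R^2)$ and a compact injective operator $A$ on $\ell_2$, with values in a Hilbert space and $\|A\|\le1$, such that the problem $\min g(x_1,x_2)+\frac12\|Ax\|^2$ has the unique solution $0$ and the following holds. For some initial guess, neither gradient descent nor forward-backward splitting with penalty $g(x_1,x_2)$ converges strongly at step size $1$.
\end{corollary}

The number two is optimal in both Theorem \ref{thm:main} and Corollary \ref{cor:two}. The proof adapts the argument of \cite{Bruck}.

\begin{proposition}\label{prop:one}
Let $\phi_1(x)=g_1(\ip{b}{x})$ and $\phi_2(x)=\frac12\|Ax-u\|^2+g_2(\ip{b}{x})$. Here $b\ne0$, $A$ is bounded, $g_1$ is proper, convex and lower semicontinuous, and $g_2$ is convex and differentiable. Under Assumption \ref{ass:basic}, the iterates converge strongly.
\end{proposition}

\begin{proof}
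Let $x^*$ be the weak limit, $e^k=x^k-x^*$ and $t_k=\ip{b}{e^k}\to0$. Subtracting the optimality condition from \eqref{eq:FB} gives
\begin{equation}\label{eq:onestep}
e^{k+1}=e^k-\tau\big(A^*Ae^k+p_kb+p_{k+1}'b\big).
\end{equation}
Here $p_k$ and $p_k'$ are differences of subgradients of $g_2$ and $g_1$, respectively, at $\ip{b}{x^k}$ and $\ip{b}{x^*}$. In particular, $p_kt_k\ge0$ and $p_k't_k\ge0$. Cocoercivity of $\nabla\phi_2$ yields
\[
\|e^{k+1}\|^2+2\tau p_{k+1}'t_{k+1}\le\|e^k\|^2-\tau(2-\tau L)\big(\|Ae^k\|^2+p_kt_k\big).
\]
Hence $\gamma_k=\|Ae^k\|^2+p_kt_k+p_k't_k$ is summable. For $1\le j\le n$, monotonicity of the values and convexity give
\[
\tfrac12\|Ae^n\|^2\le\phi(x^n)-\phi(x^*)\le\phi(x^j)-\phi(x^*)\le\gamma_j .
\]
For every sufficiently large $k$, there are arbitrarily large $n$ such that $|t_n|\le|t_j|$ for all $k\le j\le n$. For such $n$, sum \eqref{eq:onestep} from $k$ to $n-1$ and take the inner product with $e^n$. This gives
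\[
\|e^n\|^2-\ip{e^k}{e^n}\le\tau\sum_{j=k}^{n-1}\Big(\tfrac12\|Ae^j\|^2+\tfrac12\|Ae^n\|^2+p_jt_j+p_{j+1}'t_{j+1}\Big)\le2\tau\sum_{j\ge k}\gamma_j .
\]
Let $n\to\infty$ and then $k\to\infty$. Since $\|e^n\|$ is nonincreasing, it tends to zero.
\end{proof}

\subsection{Least squares}

We next remove $g$ from \eqref{eq:ranktwo}. A convex cone $K$ is \emph{pointed} if $K\cap(-K)=\{0\}$.

\begin{definition}\label{def:corner}
The penalty $\phi_1$ has an \emph{infinite-dimensional corner} at $x^*$ if there are $v\in\partial\phi_1(x^*)$, a closed subspace $V\subset v^\perp$, and a closed pointed convex cone $K\subset V$ with infinite-dimensional span, such that
\[
\{z\in V:\phi_1(x^*+z)\le\phi_1(x^*)\}
\]
coincides with $K$ in a neighborhood of the origin.
\end{definition}

The cone may be locally compact. It need not have anything to do with the directions along which \eqref{eq:KK} fails.

\begin{theorem}\label{thm:corner}
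Suppose that $\phi_1$ has an infinite-dimensional corner at $x^*$ and that \eqref{eq:KK} fails at $x^*$. For every $\tau>0$ there are a compact injective operator $A$, with $\tau\|A\|^2\le1$, and data $u$ with the following property. For $\phi_2(x)=\frac12\|Ax-u\|^2$ we have $X^*=\{x^*\}$, and strong convergence fails for all $x^0$ in some open ball.
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}, with $v$ as in Definition \ref{def:corner}. The set in that definition is $Z$. Since $Z$ is convex and contains $0$, we have $Z\subset K$. Moreover, for some $r>0$, the set $Z$ contains every element of $K$ of norm at most $r$.

\emph{Shrinking the corner.} Take linearly independent unit vectors $c_j\in K$, and put $c=\sum_j2^{-j}c_j\in K$. For every $d\in\lin\{c_j\}$,
\begin{equation}\label{eq:interior}
c+td\in K\qquad\text{for all sufficiently small }|t| .
\end{equation}
We select alternately the terms of a subsequence, again denoted by $(a_m)$, and orthonormal vectors $d_m\in\lin\{c_j\}$. We require that the projection of $a_m$ onto $\lin\{c,d_1,\dots,d_{m-1}\}$ have norm at most $1/m$, and that $d_m$ be orthogonal to $c,a_1,\dots,a_m$. Replace $V$ by the closed span of $c,d_1,d_2,\dots$, and intersect $K$ and $Z$ with it. The properties above persist, and now $\|P_Va_m\|\le1/m$.

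Let $(p_j)$ be dense in $V$. For each $i$, choose a subspace $W_i\subset\lin\{d_m\}$ such that
\[
\dim W_i=N_1+\dots+N_i,\qquad W_i\perp p_1,\dots,p_i,\qquad W_i\cap K=\{0\}.
\]
This is possible because, in a finite-dimensional space, some hyperplane meets a given closed pointed cone only at the origin. By compactness,
\[
M_i=\sup\{\|s\|:s\in W_i,\ c+s\in K\}<\infty .
\]
Choose $\beta$ satisfying \eqref{eq:beta} and $2\beta_i(\|c\|+M_i)\le\min\{r/4,\alpha_n^2/2\}$ for $i=i(n)$. Then every vector
\begin{equation}\label{eq:slice}
y\in K\cap\big(\ip{\beta}{w_n}c+W_{i(n)}\big)
\end{equation}
satisfies $\|y\|\le\alpha_n^2/2$ and $4y\in Z$.

\emph{The linear equations.} We construct inductively vectors $y_n$ as in \eqref{eq:slice}, and functionals
\[
\Lambda_n(y,\xi)=\ip{\ell_n}{y}-\ip{\beta}{\xi}-\kappa_n\xi_{i(n)},
\]
such that $\Lambda_j(y_n,w_n)=0$ for $j\le n$. Here $\kappa_n\in\R$, and $\ell_n\in V$ is nonnegative on $K$ with $\ip{\ell_n}{c}=1$. Note that any such $\Lambda_j$ vanishes at $(\beta_lc,\be_l)$ for all $l>i(j)$.

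Suppose that the construction is complete for indices below $n$, and let $i=i(n)$. If $\theta_n=0$, put $y'=\beta_ic$. Otherwise $w_n=\lambda w_{n-1}+\lambda'\be_{i+1}$ with $\lambda,\lambda'>0$, and we put $y'=\lambda y_{n-1}+\lambda'\beta_{i+1}c$. In both cases $y'$ satisfies \eqref{eq:slice}, and $\Lambda_j(y',w_n)=0$ for $j<n$.

Since $n<\dim W_i$, some nonzero $d\in W_i$ is orthogonal to $\ell_0,\dots,\ell_{n-1}$. Let $y_n=y'+td$, where $t\ge0$ is maximal subject to $y_n\in K$. The maximum exists because the set in \eqref{eq:slice} is compact. Then $\Lambda_j(y_n,w_n)=0$ for $j<n$.

Put $\delta=\beta_{i+1}\alpha_n/2$. If $y_n-\delta c$ belonged to $K$, then \eqref{eq:interior} would allow us to increase $t$. Hence we can separate $y_n-\delta c$ from $K$. After normalization, this gives $\ell_n\in V$, nonnegative on $K$, with
\[
\ip{\ell_n}{c}=1,\qquad 0\le\ip{\ell_n}{y_n}<\delta .
\]
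Finally, define $\kappa_n$ by $\Lambda_n(y_n,w_n)=0$, that is,
\begin{equation}\label{eq:kappa}
\kappa_n\cos\theta_n=\ip{\ell_n}{y_n}-\beta_i\cos\theta_n-\beta_{i+1}\sin\theta_n .
\end{equation}

\emph{The guide.} Put
\[
f_n(y,\xi)=\Lambda_n(y,\xi)^2+\sum_{j<i(n)}\xi_j^2+\sum_{j\le i(n)}\big\langle p_j,\,y-\ip{\beta}{\xi}c\big\rangle^2 .
\]
Condition (G1) holds by construction. For (G2), let $y\in Z\subset K$, $\|\xi\|\le1$ and $f_n(y,\xi)=0$. Using \eqref{eq:kappa} and then \eqref{eq:beta}, we find
\begin{align*}
0\le\cos\theta_n\ip{\ell_n}{y}
&=\beta_{i+1}\ip{w_n'}{\xi}+\cos\theta_n\sum_{j\ge i+2}\beta_j\xi_j+\ip{\ell_n}{y_n}\xi_i\\
&\le\beta_{i+1}\big(\ip{w_n'}{\xi}+\alpha_n\big).
\end{align*}
So (G2) holds, and Theorem \ref{thm:follow} applies.

Each $f_n$ is a quadratic form of finite rank, so $f(z)=\frac12\|Cz\|^2$ with $C$ compact. Put $A=(A_0,C)$ and $u=Ax^*+(u_0,0)$. If $Az=0$, then $z\in V$, hence $Q^*z=0$. It follows that $z\perp p_j$ for all $j$, and so $z=0$. Thus $A$ is injective, and $x^*$ is the only minimizer.
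\end{proof}

\begin{corollary}\label{cor:cones}
Let $K\subset\cH$ be a closed convex cone whose span is infinite-dimensional modulo $K\cap(-K)$, and let $\mathcal P_K$ be the metric projection onto $K$. The iteration $x^{k+1}=\mathcal P_K(x^k-\tau A^*Ax^k)$ converges strongly for every bounded injective $A$, every $0<\tau<2/\|A\|^2$ and every $x^0$ if and only if $K$ contains no weakly null sequence of unit vectors.
\end{corollary}

\begin{proof}
Let $\phi_1$ be the indicator function of $K$. The stated condition is \eqref{eq:KK} at $x^*=0$, and $0$ is the only minimizer. There is an infinite-dimensional corner at $0$, with $v=0$ and $V=(K\cap(-K))^\perp$. Apply Lemma \ref{lem:suff} and Theorem \ref{thm:corner}, whose proof gives $u=0$ in this case.
\end{proof}

We now return to the example of Section \ref{sec:example}.

\begin{corollary}\label{cor:mixed}
Let $\phi_1=\|\cdot\|_{p,1}$ on $\ell_2(J\times\mathbb N)$. If $1\le p\le2$, strong convergence holds whenever Assumption \ref{ass:basic} does. If $p>2$, it fails for some $\phi_2$ of the form \eqref{eq:ranktwo}. If $p=\infty$ and $|J|\ge2$, it fails for some least-squares term with a compact injective operator.
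\end{corollary}

\begin{proof}
Let $p\le2$, $x^m\rightharpoonup x$ and $\phi_1(x^m)\to\phi_1(x)<\infty$. By Fatou's lemma, $\|x_j^m\|_p\to\|x_j\|_p$ for each $j$. Together with entrywise convergence, this gives $\|x_j^m-x_j\|_p\to0$. Generalized dominated convergence now yields $\|x^m-x\|\le\phi_1(x^m-x)\to0$, which proves \eqref{eq:KK}.

For $p>2$, put $m^{-1/2}(\be_1+\dots+\be_m)$ in one row and zeros elsewhere. These unit vectors are weakly null, and their penalties tend to zero. Hence \eqref{eq:KK} fails at every point of $\dom\phi_1$, and Theorem \ref{thm:main} applies.

For $p=\infty$, we list only the first two rows and set all others to zero. Take
\[
x^*=(0,\be_1),\qquad v=(\be_1,\be_1),\qquad V=\{(\xi,-\xi_1\be_1):\xi\in\ell_2\}.
\]
For $z\in V$ we have $\phi_1(x^*+z)=\|\xi\|_\infty+|1-\xi_1|$. Near the origin, this is at most $\phi_1(x^*)=1$ exactly on the pointed cone $\{\|\xi\|_\infty\le\xi_1\}$. So Theorem \ref{thm:corner} applies.
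\end{proof}

\subsection{Penalties with a coarea formula}

In this last subsection, $\cH=L^2(\Omega,\mu)$ is separable and $\mu$ is $\sigma$-finite. Sets are identified modulo null sets. For $\mu(E)<\infty$ we write $\Per(E)=\phi_1(\one_E)$.

\begin{assumption}\label{ass:coarea}
The penalty $\phi_1$ is nonnegative, $\phi_1(0)=0$, and:
\begin{enumerate}
\item[(a)] (coarea) $\phi_1(x)=\int_0^\infty\big(\Per\{x>s\}+\Per\{x<-s\}\big)\,ds$ for all $x$;
\item[(b)] (connectedness) $\Per(E)=0$ only if $E=\emptyset$ or $E=\Omega$;
\item[(c)] (Rellich property) every sequence on which $\|\cdot\|$ and $\phi_1$ are bounded has a subsequence that converges almost everywhere.
\end{enumerate}
\end{assumption}

Condition (c) is automatic on countable sets. By (a), $\phi_1$ is even and positively homogeneous, hence subadditive. By (b), it vanishes only at constant functions. Since $\Per(E\cup F)+\Per(E\cap F)=\phi_1(\one_E+\one_F)$, the perimeter is submodular. Applying this level by level gives
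\begin{equation}\label{eq:submod}
\phi_1(x\vee y)+\phi_1(x\wedge y)\le\phi_1(x)+\phi_1(y).
\end{equation}

For $v\in\partial\phi_1(0)$, consider the closed convex cone
\[
K_v=\{x:\phi_1(x)=\ip{v}{x}\}=\{x:v\in\partial\phi_1(x)\}.
\]
Call $E$ \emph{tight} if $\one_E\in K_v$. By (a) and Fubini's theorem, $\phi_1(x)-\ip{v}{x}$ is the integral over $s>0$ of the same nonnegative expression evaluated at $\one_{\{x>s\}}$ and at $-\one_{\{x<-s\}}$. These functions are right-continuous in $s$. Hence
\begin{equation}\label{eq:levels}
x\in K_v\iff\one_{\{x>s\}}\in K_v\ \text{ and }\ -\one_{\{x<-s\}}\in K_v\ \text{ for all }s>0 .
\end{equation}
In particular, finite unions and intersections of tight sets are tight.

\begin{lemma}\label{lem:chain}
Assume (a) and (b). Suppose that, for some $v\in\partial\phi_1(0)$, there are tight sets $F_n$ of finite positive measure that either decrease with $\mu(F_n)\to0$ or increase with $\mu(F_n)\to\infty$. Then $\phi_1$ has an infinite-dimensional corner.
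\end{lemma}

\begin{proof}
It suffices to find $x^*\in K_v$ with $\phi_1(x^*)>0$, a closed subspace $V_0$ not containing $x^*$, and a closed pointed convex cone $K_0\subset V_0$ with infinite-dimensional span, such that
\begin{equation}\label{eq:indep}
tx^*+y\in K_v\iff y\in K_0\qquad(y\in V_0,\ \|y\|\le\tfrac14,\ t\ge\tfrac12).
\end{equation}
Indeed, the map $y\mapsto y-\ip{v}{y}x^*/\phi_1(x^*)$ is then an isomorphism of $V_0$ onto a closed subspace $V\subset v^\perp$, and it carries $K_0$ to a cone as in Definition \ref{def:corner}.

\emph{Case 1: there are infinitely many disjoint nonempty tight sets $D_0,D_1,\dots$.} Take $x^*=\one_{D_0}$. Let $V_0$ be the closed span of the $\one_{D_n}$, $n\ge1$, and let $K_0$ consist of its nonnegative elements. Then $K_0\subset K_v$. Conversely, if $tx^*+y\in K_v$, every set $E=\{y<-s\}$, $s>0$, is a union of sets $D_n$, and $\pm\one_E\in K_v$. Thus $\Per(E)=0$, and $E$ is empty by (b). This proves \eqref{eq:indep}. Replacing $v$ by $-v$ covers the case in which $-\one_{D_n}\in K_v$ for all $n$.

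For the remaining cases, pass to a subsequence $F_0,F_1,\dots$ of distinct proper subsets of $\Omega$. If the sets increase, also arrange that $\mu(F_n\setminus F_{n-1})\ge1$. Call a triple $F\subset F'\subset F''$ of distinct sets from this chain \emph{split} if $F\cup(F''\setminus F')$ is tight. By Ramsey's theorem, we may assume that either no triple or every triple is split.

\emph{Case 2: no triple is split.} Take $x^*=\one_{F_0}$, and let $V_0$ be the closed span of the $\one_{F_n}$, $n\ge1$. For $n\ge1$, let $F_n^-\subset F_n\subset F_n^+$ be the neighbors of $F_n$ in the chain. For $y\in V_0+\R x^*$, let $\Delta_n(y)$ be the value of $y$ on $F_n\setminus F_n^-$ minus its value on $F_n^+\setminus F_n$. Note that $\Delta_n(x^*)=0$. Put
\[
K_0=\{y\in V_0:\Delta_n(y)\ge0\text{ for all }n\ge1\}.
\]
Elements of $K_0$ are nonnegative, and their nonempty level sets $\{y>s\}$, $s>0$, belong to the chain. So $K_0$ is pointed and contained in $K_v$.

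Conversely, suppose that $tx^*+y\in K_v$ and $\Delta_n(y)<0$. For large $M$, the function $tx^*+y+M\one_{F_n^+}\in K_v$ has a tight level set $E$ that contains $F_n^+\setminus F_n$ and misses $F_n\setminus F_n^-$. Then
\[
F_n^-\cup(E\cap F_n^+)=F_n^-\cup(F_n^+\setminus F_n)
\]
is tight, which is excluded. This proves \eqref{eq:indep}.

\emph{Case 3: every triple is split.} If the chain decreases, let $\mu(F)\to0$ in the triple. Then each $F_n\setminus F_{n+1}$ is tight, and Case 1 applies.

If the chain increases, put $D_n=F_n\setminus F_{n-1}$. The sets $F_0\cup D_n$, $n\ge2$, are tight. By Case 1, we may assume that $-\one_{D_n}\notin K_v$ for all $n\ge n_0\ge2$. Take $x^*=\one_{F_0}$. Let $V_0$ be the closed span of the $\one_{D_n}$, $n\ge n_0$, and let $K_0$ consist of its nonnegative elements.

In \eqref{eq:indep} we now have $\|y\|_\infty\le\|y\|<t$. Hence $y\ge0$ implies $tx^*+y\in K_v$, by \eqref{eq:levels}. Conversely, suppose that $tx^*+y\in K_v$ and that $E=\{y<-s\}$, $s>0$, contains some $D_n$. The set $E$ is a finite union of sets $D_m$. Adding $-\one_E\in K_v$ and $\one_{F_0\cup(E\setminus D_n)}\in K_v$ gives $\one_{F_0}-\one_{D_n}\in K_v$. By \eqref{eq:levels}, $-\one_{D_n}\in K_v$, a contradiction.
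\end{proof}

\begin{theorem}\label{thm:coarea}
Under Assumption \ref{ass:coarea}, the following are equivalent:
\begin{enumerate}
\item[(i)] the iterates converge strongly for every $x^0$ and all $\phi_2$ and $\tau$ satisfying Assumption \ref{ass:basic};
\item[(ii)] the same holds for all least-squares terms $\phi_2(x)=\frac12\|Ax-u\|^2$ with $A$ compact and injective;
\item[(iii)] for every $y\in\cH$, the function $J_1(y)$ is bounded and vanishes outside a set of finite measure;
\item[(iv)] there is $c_0>0$ such that
\[
\Per(E)\ge c_0\min\{\mu(E),\mu(\Omega\setminus E)\}^{1/2}\qquad\text{whenever }\mu(E)<\infty .
\]
\end{enumerate}
The Rellich property is needed only for the implication from (iv) to (i).
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Suppose that $x=J_1(y)$ violates (iii). After a change of sign, its positive part does. With $v=y-x$ we have $x\in K_v$, so the level sets of $x$ supply a chain as in Lemma \ref{lem:chain}. The unit vectors $a_n=\mu(F_n)^{-1/2}\one_{F_n}$ are weakly null, and $\phi_1(a_n)=\ip{v}{a_n}\to0$. Thus \eqref{eq:KK} fails at every point of $\dom\phi_1$, including the corner. Theorem \ref{thm:corner} contradicts (ii).

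\emph{(iii) implies (iv).} Suppose that (iv) fails. We first find sets $E_n$ of finite positive measure such that
\begin{equation}\label{eq:badsets}
\Per(E_n)/\mu(E_n)^{1/2}\to0,\qquad\text{and either }\mu(E_n)\to0\text{ or }\mu(E_n)\to\infty .
\end{equation}
Start with sets that violate (iv) for $c_0=1/n$. If no subsequence satisfies \eqref{eq:badsets}, we may assume that $\mu(E_n)\to m\in(0,\infty)$ and $\one_{E_n}\rightharpoonup\theta$. Then $\Per(E_n)\to0$, so $\phi_1(\theta)=0$ and $\theta$ is a constant in $[0,1]$. There are three possibilities.
\begin{itemize}
\item If $\theta=0$, unions of $k$ sets with large, widely separated indices have measure close to $km$ and arbitrarily small perimeter.
\item If $0<\theta<1$, such intersections have measure close to $\theta^{k-1}m$ and arbitrarily small perimeter.
\item If $\theta=1$, then $\mu(\Omega\setminus E_n)\to0$ and $\phi_1(1)=0$, so $\Per(\Omega\setminus E_n)\le\Per(E_n)$. We pass to the complements.
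\end{itemize}
In each case we obtain \eqref{eq:badsets}.

Put $\lambda_n=2^{-n}\mu(E_n)^{-1/2}$ and $y_n=\lambda_n\one_{E_n}$. After passing to a subsequence of the sets, we may assume that $\phi_1(y_n)\le4^{-n}/16$, and that $\lambda_n\to\infty$ if $\mu(E_n)\to0$. Since $\|J_1(y_n)-y_n\|^2\le2\phi_1(y_n)$, we have $J_1(y_n)\ge\lambda_n/2$ on at least half of $E_n$.

The map $J_1$ preserves order. Indeed, let $y\le y'$, $x=J_1(y)$ and $x'=J_1(y')$. By \eqref{eq:submod} and $\ip{y-y'}{(x-x')_+}\le0$, replacing $(x,x')$ by $(x\wedge x',x\vee x')$ does not increase the sum of the two proximal objectives. Uniqueness gives $x\le x'$.

Consequently $J_1(\sum_ny_n)\ge J_1(y_n)$ for all $n$. So $J_1(\sum_ny_n)$ is unbounded or has support of infinite measure, and (iii) fails.

\emph{(iv) implies (i).} Minkowski's inequality gives $\|x\|\le\int_0^\infty\mu\{|x|>s\}^{1/2}ds$. If $\mu(\Omega)<\infty$, then $\mu\{|x|>s\}\le\mu(\Omega)/2$ for $s>2\|x\|_1/\mu(\Omega)$. Hence (a) and (iv) yield
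\begin{equation}\label{eq:sobolev}
\|x\|\le c_0^{-1}\phi_1(x)+2\mu(\Omega)^{-1/2}\|x\|_1,
\end{equation}
where the last term is omitted if $\mu(\Omega)=\infty$.

We verify \eqref{eq:KK}. Let $x_m\rightharpoonup x^*$ and $\phi_1(x_m)\to\phi_1(x^*)<\infty$. It suffices to find a strongly convergent subsequence of any given subsequence. By (c), we may assume that $x_m\to x^*$ almost everywhere. If $\mu(\Omega)<\infty$, the convergence also holds in $L^1$, and we may assume that $\sum_m\|x_m-x^*\|_1<\infty$.

For any $U\in\dom\phi_1$ with $U\ge x^*$, we have $U\wedge x_m\rightharpoonup x^*$. By \eqref{eq:submod} and weak lower semicontinuity,
\[
\limsup_m\phi_1(U\vee x_m)\le\phi_1(U).
\]
We can therefore choose $m_1<m_2<\cdots$ so that $U_j=x^*\vee x_{m_1}\vee\dots\vee x_{m_j}$ satisfies $\phi_1(U_j)\le\phi_1(x^*)+1$ for all $j$. By \eqref{eq:sobolev}, the increasing sequence $(U_j)$ is bounded in $L^2$. So $(x_{m_j})$ has a majorant in $L^2$. The same argument applied to $(-x_{m_j})$ gives a minorant for a further subsequence. Dominated convergence proves \eqref{eq:KK}, and Lemma \ref{lem:suff} gives (i).
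\end{proof}

Condition (iv) is easy to test. For the graph total variation on $\mathbb Z^d$, it holds exactly when $d\ge2$. For the total variation on a bounded connected Lipschitz domain in $\R^d$, it holds exactly when $d\le2$. For the nonlocal penalties
\[
\phi_1(x)=\int_\Omega\int_\Omega\frac{|x(\omega)-x(\omega')|}{|\omega-\omega'|^{d+s}}\,d\omega\,d\omega',\qquad 0<s<1,
\]
on a bounded domain, it fails whenever $d\ge2$. Indeed, a ball of small radius $r$ has perimeter $O(r^{d-s})$, which is $o(r^{d/2})$.

\section{Concluding remarks}\label{sec:conclusion}

The known proofs for sparse and jointly sparse recovery use the geometry of the penalty to pass from weak to strong convergence. Theorem \ref{thm:main} shows that no other argument can cover all smooth convex fidelity terms. A guarantee that holds without the Kadec--Klee property cannot even survive the addition of a smooth convex function of two measurements to a least-squares term. By Theorem \ref{thm:corner}, no such guarantee exists for least squares itself at a point where the penalty has an infinite-dimensional corner.

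Our results have two limitations. First, we do not characterize the penalties that give strong convergence for pure least squares when there is no such corner. Corollary \ref{cor:two} and Proposition \ref{prop:one} show that both behaviors occur in that case. Second, the operators and initial guesses in our counterexamples are constructed for the purpose. In particular, we do not know whether the $\ell_{\infty,1}$ iteration can fail to converge strongly when, as in \cite{DTW}, a single finite matrix acts on every channel.

\begin{thebibliography}{99}

\bibitem{ABC} H.~Attouch, L.~M.~Brice\~no-Arias, and P.~L.~Combettes, \emph{A parallel splitting method for coupled monotone inclusions}, SIAM J. Control Optim. \textbf{48} (2010), 3246--3270.

\bibitem{Bach} F.~Bach, \emph{Learning with submodular functions: a convex optimization perspective}, Found. Trends Mach. Learn. \textbf{6} (2013), 145--373.

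\bibitem{Baillon} J.-B.~Baillon, \emph{Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$}, J. Funct. Anal. \textbf{28} (1978), 369--376.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex analysis and monotone operator theory in Hilbert spaces}, 2nd ed., Springer, 2017.

\bibitem{BMR} H.~H.~Bauschke, E.~Matou\v{s}kov\'a, and S.~Reich, \emph{Projection and proximal point methods: convergence results and counterexamples}, Nonlinear Anal. \textbf{56} (2004), 715--738.

\bibitem{BT} H.~H.~Bauschke and T.~T.~Tung, \emph{FISTA converges only weakly}, arXiv:2612.10287 (2026).

\bibitem{BeckT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. \textbf{2} (2009), 183--202.

\bibitem{BL} J.~M.~Borwein and A.~S.~Lewis, \emph{Strong rotundity and optimization}, SIAM J. Optim. \textbf{4} (1994), 146--158.

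\bibitem{BIM} K.~Bredies, J.~A.~Iglesias, and G.~Mercier, \emph{Boundedness and unboundedness in total variation regularization}, arXiv:2203.03264 (2022).

\bibitem{Bruck} R.~E.~Bruck, \emph{Asymptotic convergence of nonlinear contraction semigroups in Hilbert space}, J. Funct. Anal. \textbf{18} (1975), 15--26.

\bibitem{CDPP} A.~Chambolle, V.~Duval, G.~Peyr\'e, and C.~Poon, \emph{Geometric properties of solutions to the total variation denoising problem}, Inverse Problems \textbf{33} (2017), 015002.

\bibitem{CGL} A.~Chambolle, A.~Giacomini, and L.~Lussardi, \emph{Continuous limits of discrete perimeters}, ESAIM Math. Model. Numer. Anal. \textbf{44} (2010), 207--230.

\bibitem{CP} P.~L.~Combettes and J.-C.~Pesquet, \emph{Proximal thresholding algorithm for minimization over orthonormal bases}, SIAM J. Optim. \textbf{18} (2007), 1351--1376.

\bibitem{CW} P.~L.~Combettes and V.~R.~Wajs, \emph{Signal recovery by proximal forward-backward splitting}, Multiscale Model. Simul. \textbf{4} (2005), 1168--1200.

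\bibitem{DDD} I.~Daubechies, M.~Defrise, and C.~De~Mol, \emph{An iterative thresholding algorithm for linear inverse problems with a sparsity constraint}, Comm. Pure Appl. Math. \textbf{57} (2004), 1413--1457.

\bibitem{DTV} I.~Daubechies, G.~Teschke, and L.~Vese, \emph{Iteratively solving linear inverse problems under general convex constraints}, Inverse Probl. Imaging \textbf{1} (2007), 29--46.

\bibitem{DTW} N.~Dexter, H.~Tran, and C.~G.~Webster, \emph{On the strong convergence of forward-backward splitting in reconstructing jointly sparse signals}, arXiv:1711.02591 (2017).

\bibitem{FR} M.~Fornasier and H.~Rauhut, \emph{Recovery algorithms for vector-valued data with joint sparsity constraints}, SIAM J. Numer. Anal. \textbf{46} (2008), 577--613.

\bibitem{GRV} G.~Garrigos, L.~Rosasco, and S.~Villa, \emph{Thresholding gradient methods in Hilbert spaces: support identification and linear convergence}, ESAIM Control Optim. Calc. Var. \textbf{26} (2020), article 28.

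\bibitem{Guler} O.~G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. \textbf{29} (1991), 403--419.

\bibitem{Hundal} H.~S.~Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal. \textbf{57} (2004), 35--61.

\bibitem{MR} E.~Matou\v{s}kov\'a and S.~Reich, \emph{The Hundal example revisited}, J. Nonlinear Convex Anal. \textbf{4} (2003), 411--427.

\bibitem{Tropp} J.~A.~Tropp, \emph{Algorithms for simultaneous sparse approximation. Part II: Convex relaxation}, Signal Process. \textbf{86} (2006), 589--602.

\bibitem{Visintin} A.~Visintin, \emph{Generalized coarea formula and fractal sets}, Japan J. Indust. Appl. Math. \textbf{8} (1991), 175--201.

\end{thebibliography}

\end{document}
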